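\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\begin{document}

\title{Estimation beyond the Sample Range based on Convolution-type Distribution Function Estimates for Light-tailed Non-linear Auto-regressive Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convolution-type distribution function estimate of Kim and Kim (2016) puts mass beyond the largest observation. We determine how far this mass can be trusted. The model is a correctly specified contractive auto-regression whose innovations have an unknown density, with hazard rate of order $|e|^{\alpha-1}$, $\alpha\ge1$, in both tails. For tail probabilities no smaller than a power of $1/n$, a single index governs the relative error of the iterated convolution estimate. The error vanishes when the index does. When the index stays away from zero, no estimate is ratio-consistent under both the true law and a suitable contiguous one. Suppose further that both innovation tails are $\exp\{-(c+o(1))|e|^\alpha\}$ with $\alpha>1$, and that the mean function has a dominant asymptotic slope $\pm\rho\neq0$. With $r=\rho^{\alpha/(\alpha-1)}$, the original estimate is then ratio-consistent at probability $n^{-\kappa}$ for $\kappa<1/\max(r,1-r)$, and a finite number of iterations extends this to $\kappa<1/(1-r)$. Both limits are sharp, and no estimate improves on the second. Under the same conditions the residual bootstrap is consistent for the sample maximum.
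\end{abstract}

\section{Introduction}

Let $X_0,\dots,X_n$ be observed from the stationary process
\begin{equation}\label{model}
X_i=m_\theta(X_{i-1})+\epsilon_i,\qquad i\in\mathbb Z,
\end{equation}
where the contraction $m_\theta$ is known up to $\theta$, and the iid innovations $\epsilon_i$ have an unknown cumulative distribution function (c.d.f.) $F$. This paper asks how small a probability $p(x)=\PP(X_0>x)$ a convolution-type estimate can recover with vanishing relative error, and whether any other estimate can go further.

Kim and Kim (2016), and later Kim, Koul and Kim (2023), test (\ref{model}) by comparing the kernel c.d.f.\ estimate of $X_i$ with the convolution $\hat F_c$ of the estimated laws of the mean and the innovation. At a fixed $x$ both estimates have the root-$n$ rate. So do the earlier convolution estimates of Frees (1994), Schick and Wefelmeyer (2004, 2013) and Kim, Zhang and Wu (2015). These results concern absolute errors, and they are uninformative once $p(x)$ is below $n^{-1/2}$. Yet the tail is where the two estimates differ most. The kernel estimate stops near the largest observation, while $\hat F_c$ pairs every fitted mean with every residual and continues past it.

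Extrapolation usually relies on a model for the tail. Resnick and St\u{a}ric\u{a} (1997) and Drees (2008) apply extreme value methods to heavy-tailed residuals. De Valk (2016) estimates the logarithm of polynomially small probabilities under a tail large deviation principle. The closest work to ours is Huang, Lam and Liu (2024). They study how missing information on the tail of the summands affects exceedance probabilities of long iid sums, and find that light tails are far less vulnerable than heavy ones. We share their idea that a rare event can be estimated if it requires no unobserved input. In (\ref{model}), however, a few innovations produce the whole exceedance, so that each of them may lie near the edge of the sample.

We measure this effect by an index $\Delta_n$, which is small when the innovations behind an exceedance are of sizes that occur many times in the sample. Let the innovation hazard rate be of order $|e|^{\alpha-1}$ in both tails, $\alpha\ge1$, and let $p(x)$ be at least a power of $1/n$. For every contraction, the iterated convolution estimate is then ratio-consistent if $\Delta_n\to0$. No estimate is locally uniformly ratio-consistent if $\Delta_n$ stays away from zero. Under a further condition on the tails and on the asymptotic slope (Assumption 4), we compute the range and the optimal exponent of the error. For example, take an AR(1) process with coefficient $0.9$ whose innovations happen to be Gaussian. The kernel estimate is useless below probability $1/n$. The limit for $\hat F_c$ is about $n^{-1.23}$, and eight convolutions reach the optimal limit, about $n^{-5.26}$. No tail model is fitted. Under Assumption 4 the residual bootstrap also estimates the law of the sample maximum consistently, although the maximum of iid data is a standard example of bootstrap failure (Bickel and Freedman, 1981; Angus, 1993).

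Section 2 defines the estimates, lists the assumptions and proves the general upper and lower bounds. Section 3 computes the range of extrapolation. Section 4 treats maxima and gives a specification statistic with a pivotal null limit. Section 5 works out the Gaussian case.

\section{Methodology}

Write $m=m_\theta$, let $\hat\theta$ estimate $\theta$, and put $\hat\epsilon_i=X_i-m_{\hat\theta}(X_{i-1})$. Given the data, draw $X_0^*$ uniformly from $X_0,\dots,X_{n-1}$ and set
\begin{equation}\label{boot}
X_j^*=m_{\hat\theta}(X_{j-1}^*)+\hat\epsilon_{I_j}+b(\zeta_j+\zeta_j'),\qquad j\ge1.
\end{equation}
Here $I_j$ is uniform on $\{1,\dots,n\}$, the variables $\zeta_j,\zeta_j'$ have the kernel density $K$, all draws are independent, and $b$ is a bandwidth. With $\PP^*$ denoting probability given the data, the $k$-fold convolution estimate is
\[
\hat p_k(x)=\PP^*(X_k^*>x).
\]
Thus $\hat p_1=1-\hat F_c$ is exactly the estimate of Kim and Kim (2016). Run for many steps, (\ref{boot}) is the usual residual bootstrap; see, e.g., Franke, Kreiss and Mammen (2002).

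\subsection{Assumptions}

Let $\tau(e)=\min\{F(e),1-F(e)\}$. The following are in force throughout.

\medskip
{\bf Assumption 1.} {\it $K$ is a probability density with bounded support, and $0\le b=O(n^{-c_0})$ for some $c_0>0$.}

{\bf Assumption 2.} {\it $|m(y)-m(y')|\le L|y-y'|$ with $0<L<1$. For $\vartheta$ near $\theta$, $|m_\vartheta(y)-m(y)|\le C_0|\vartheta-\theta|(1+|y|)$. Moreover, $\hat\theta-\theta=O_\PP(n^{-1/2})$.}

{\bf Assumption 3.} {\it $F$ has a positive density $f$ and a median in $[-C_0,C_0]$. For some $\alpha\ge1$ and all $e$,
\[
C_0^{-1}(1+|e|)^{\alpha-1}\le f(e)/\tau(e)\le C_0(1+|e|)^{\alpha-1}.
\]}

Assumption 3 describes a nonparametric class that contains the normal, finite normal mixture, logistic and Laplace laws. The estimates do not use $\alpha$.

Below, $n$ is large and $c,C$ are positive constants that may change from line to line. The threshold $x=x_n$ is non-random, and
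\[
p=p(x)\ge n^{-A}\quad\mbox{for some fixed integer }A\ge1.
\]
Put $\ell=\log n$, $\Lambda=\ell^{1-1/\alpha}$ and $J=\lceil\ell/\log(1/L)\rceil$, so that $L^J\le1/n$.

Integrating Assumption 3 gives $c|e|^\alpha-C\le-\log\tau(e)\le C(1+|e|)^\alpha$. Hence $f$ is bounded, and
\begin{equation}\label{haz}
f/\tau\ge c\ \mbox{ everywhere},\qquad f/\tau\ge c\Lambda\ \mbox{ on }\{\tau\le n^{-1/4}\}.
\end{equation}
Since $|X_0|\le C+\sum_{j\ge0}L^j|\epsilon_{-j}|$, Jensen's inequality gives $\EE\exp(c|X_0|^\alpha)<\infty$. We can therefore fix $B$ with
\begin{equation}\label{range}
\PP(|X_0|>B\ell^{1/\alpha})+\PP(|\epsilon_0|>B\ell^{1/\alpha})\le n^{-A-2}.
\end{equation}

\subsection{Convolution tail estimation}

On average $n\tau(e)$ of the innovations lie beyond $e$. So $\omega(e)=\min\{1,(n\tau(e))^{-1/2}\}$ is the relative precision with which the sample describes the tail at $e$. Note that $\omega\ge n^{-1/2}$. Our index is
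\begin{equation}\label{index}
\Delta_n=\EE\Big[\max_{0\le j<J}\omega(\epsilon_{-j})\ \Big|\ X_0>x\Big].
\end{equation}
We also use the concave function $\psi_0(v)=\min(\ell^2v,\sqrt v)$ on $(0,1]$.

\medskip
{\bf Lemma 1.} Let $\psi:(0,1]\to(0,M]$ be non-decreasing and concave. Let $\epsilon\sim F$ be independent of $(Y,\Omega')$, where $0\le\Omega'\le1$, and put $\Omega=\max\{\Omega',\omega(\epsilon)\}$. Then
\[
\PP\big(\Lambda|Y+\epsilon-x|\le\psi(\Omega)\big)\le C\,\EE[\psi(\Omega);\,Y+\epsilon>x]+n^{-A-1}.
\]
The constant $C$ depends on $M$, but not otherwise on $\psi$, $Y$ or $\Omega'$.

\medskip
proof) Condition on $(Y,\Omega')$ and put $z=x-Y$. If $|z|>B\ell^{1/\alpha}+M$, then (\ref{range}) applies. Otherwise $f/\tau\le C\Lambda$ on the interval $|e-z|\le M/\Lambda$. On this interval $\tau(e)/\tau(z)$ is therefore bounded above and below, and $f(e)\le C\Lambda\tau(z)$. Put $\psi_z=\psi(\max\{\Omega',\omega(z)\})$. By concavity, $\psi(\Omega)\le C\psi_z$ whenever $\epsilon$ is in the interval. The conditional probability is thus at most $C\psi_z\tau(z)$.

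On the other hand, the set $\{e:1-F(e)<\tau(z)\}$ has probability $\tau(z)$ and lies in $(z,\infty)$, and $\omega\ge\omega(z)$ on it. So the conditional expectation on the right is at least $\psi_z\tau(z)$. \hfill$\Box$

\medskip
Let $\epsilon_{(1)}<\dots<\epsilon_{(n)}$ be the ordered innovations. The map $T(e)=\epsilon_{(\lceil nF(e)\rceil)}$ carries $F$ to their empirical law.

\medskip
{\bf Lemma 2.} There are $R_n=O_\PP(1)$ such that $\Lambda|T(e)-e|\le R_n\psi_0(\omega(e))$ for almost all $e$ with $\tau(e)\ge1/(2n)$.

\medskip
proof) By symmetry it suffices to treat $1/(2n)\le F(e)\le1/2$. Put $i=\lceil nF(e)\rceil$, so that $i\ge\omega(e)^{-2}$ and $|\log\{i/(nF(e))\}|\le2/i$. The variables $F(\epsilon_{(i)})$ are jointly distributed as $G_i/G_{n+1}$, where $G_i$ are partial sums of standard exponentials. The sequence $d_i=\{\log(i+1)/i\}^{1/2}$ decreases, and $\sup_i|\log(G_i/i)|/d_i<\infty$ almost surely by the law of the iterated logarithm. Hence, outside an event of arbitrarily small probability,
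\[
|\log F(T(e))-\log F(e)|\le Cd_i\quad\mbox{and}\quad F(T(e))\le3/4
\]
for all such $e$. By (\ref{haz}), $(\log F)'\ge c$ between $e$ and $T(e)$. Therefore $\Lambda|T(e)-e|\le C\ell^{3/2}\omega(e)$, which settles the case $\omega(e)\le\ell^{-4}$. If $\omega(e)>\ell^{-4}$, then $F\le C\ell^8/n$ between the two points, so $(\log F)'\ge c\Lambda$ there. This gives $\Lambda|T(e)-e|\le Cd_i\le Ci^{-1/4}\le C\omega(e)^{1/2}$. \hfill$\Box$

\medskip
Let $\Phi_h(y;e_1,\dots,e_h)$ be the result of $h$ steps of (\ref{model}) from $y$ with innovations $e_1,\dots,e_h$. Put $W_k(y)=\PP(\Phi_k(y;\epsilon_1,\dots,\epsilon_k)>x)$, so that $\EE W_k(X_0)=p$.

\medskip
{\bf Lemma 3.} Let $k=k_n\ge1$. Put $\tilde p=p$ if $k\ge J$, and $\tilde p=n^{-1}\sum_{i=0}^{n-1}W_k(X_i)$ if $k<J$. Then
\[
\{\hat p_k(x)-\tilde p\}/p=O_\PP\big(\psi_0(\Delta_n)+b\ell\big).
\]

proof) We work on an event of probability arbitrarily close to one on which $R_n\le C$, $|\hat\theta-\theta|\le Cn^{-1/2}$, and all $|X_i|$ and $|\epsilon_i|$ in the sample are at most $B\ell^{1/\alpha}$. There $|m_{\hat\theta}(y)|\le(1+L)|y|/2+C$, so $|X_j^*|\le C\ell^{1/\alpha}$ for all $j$. Consequently
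\begin{equation}\label{step}
|X_j^*-m(X_{j-1}^*)-\epsilon_{I_j}|\le C(n^{-1/2}\ell^{1/\alpha}+b).
\end{equation}

Let $\tilde F$ have density $f$ on $\{\tau>1/n\}$, density $2f$ on $\{1/(2n)\le\tau\le1/n\}$, and no mass elsewhere. As $T$ is constant on each of the two tails $\{\tau<1/n\}$, it also carries $\tilde F$ to the empirical law. Put $h=\min(k,J)$, and realize the last $h$ draws $\epsilon_{I_j}$ as $T(e_1),\dots,T(e_h)$ with $e_j$ iid $\tilde F$. Let $Y_0=X_0^*$ if $k<J$, and let $Y_0$ be an independent draw from the stationary law otherwise. Define
\[
Z=\Phi_h(Y_0;e_1,\dots,e_h),\qquad\Omega=\max_{j\le h}\omega(e_j),\qquad\psi=M(\psi_0+b\ell).
\]
For a large constant $M$, the contraction property, Lemma 2, (\ref{step}) and $L^J\le1/n$ give
\begin{equation}\label{couple}
\Lambda|X_k^*-Z|\le\psi(\Omega)\quad\mbox{whenever }|Y_0|\le B\ell^{1/\alpha}.
\end{equation}
Here we used $\Lambda n^{-1/2}\ell^{1/\alpha}=\ell n^{-1/2}\le\psi_0(\Omega)$.

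Write $\tilde Q$ for the law of $(Y_0,e_1,\dots,e_h)$ given the data, and $Q$ for the same law with $F$ in place of $\tilde F$. Then $Q(Z>x)=\tilde p$. The number $D$ of indices with $\tau(e_j)\le1/n$ is binomial$(h,2/n)$ under both laws, so $\tilde Q(D\ge A+2)\le n^{-A-1}$. Since $d\tilde Q/dQ\le2^D$, every event $E$ satisfies
\begin{equation}\label{change}
\tilde Q(E)\le CQ(E)+n^{-A-1}.
\end{equation}
The two laws agree on $\{D=0\}=\{\Omega<1\}$. By (\ref{range}), (\ref{couple}), (\ref{change}) and Lemma 1,
\begin{align*}
|\hat p_k(x)-\tilde p|&\le CQ\big(\Lambda|Z-x|\le\psi(\Omega)\big)+CQ(Z>x,\ \Omega=1)+Cn^{-A-1}\\
&\le C\,\EE_Q[\psi(\Omega);Z>x]+Cp/n.
\end{align*}
Averaged over the data, $Y_0$ has the stationary law. By Jensen's inequality and $h\le J$, the mean of $\EE_Q[\psi(\Omega);Z>x]$ is at most $p\,\psi(\Delta_n)$. Markov's inequality completes the proof. \hfill$\Box$

\medskip
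The two general results follow. The condition $k\ge J$ holds for large $n$ whenever $k/\log n\to\infty$.

\medskip
{\bf Theorem 1A.} Under Assumptions 1--3, if $p\ge n^{-A}$ and $k\ge J$, then
\[
\frac{\hat p_k(x)}{p}-1=O_\PP\Big(\min\big\{\ell^2\Delta_n,\ \Delta_n^{1/2}\big\}+b\ell\Big).
\]
In particular, $\hat p_k(x)/p\to1$ in probability if $\Delta_n\to0$.

\medskip
proof) This is Lemma 3 with $\tilde p=p$. \hfill$\Box$

\medskip
{\bf Theorem 1B.} Let Assumptions 2 and 3 hold, let $\theta$ be known, and let $p\ge n^{-A}$. In each case below there are densities $f_n$ with $1/2\le f_n/f\le2$ for which the conclusion holds. Here $\PP'$ and $p'$ refer to the stationary process with innovation density $f_n$, and $\check p$ is any estimate based on $X_0,\dots,X_n$.

(i) If $\liminf\Delta_n>0$, it is impossible that both $\check p/p\to1$ in $\PP$-probability and $\check p/p'\to1$ in $\PP'$-probability.

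(ii) If $\Delta_n\ge\ell^2n^{-1/2}$, then
\[
\PP\Big(\Big|\frac{\check p}{p}-1\Big|>\frac{\Delta_n}{5\ell}\Big)+\PP'\Big(\Big|\frac{\check p}{p'}-1\Big|>\frac{\Delta_n}{5\ell}\Big)\ge1-o(1).
\]

proof) Take $f_n=f(1-g)/(1-\bar g)$, where $0\le g\le1/2$ and $\bar g=\EE g(\epsilon_0)=O(n^{-1/2})$. Since $f_n\le2f$, we may assume that (\ref{range}) holds under $\PP'$ as well.

We first compare $p'$ with $p$. Let $Y_0$ and $Y_0'$ have the two stationary laws, and let $e_1,\dots,e_J$ be iid $F$ and independent of them. Let $Z$ and $Z'$ be the corresponding values of $\Phi_J$. Changing the law of the last $J$ innovations gives
\[
p'=(1-\bar g)^{-J}\,\EE\Big[\prod_{j\le J}\{1-g(e_j)\};\ Z'>x\Big].
\]
Outside probability $n^{-A-1}$ we have $\Lambda|Z-Z'|\le2B\ell/n$. By Lemma 1 with a constant $\psi$, replacing $Z'$ by $Z$ changes the expectation by at most $Cp\ell/n$. The product is at most $1-\max_jg(e_j)$, so
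\begin{equation}\label{drop}
p'/p\le1-\EE\Big[\max_{0\le j<J}g(\epsilon_{-j})\ \Big|\ X_0>x\Big]+C\ell(\bar g+1/n).
\end{equation}

We next compare the laws of the data, which are a function of $(X_0,\epsilon_1,\dots,\epsilon_n)$. Since $J\|f_n-f\|_1\to0$, the two versions of $X_{-1}$ can be built from the same last $J$ innovations with probability tending to one. Their difference then tends to zero in probability. Translation is continuous in $L^1$, so the two laws of $X_0$ merge in total variation. The $\chi^2$-divergence between the laws of $(\epsilon_1,\dots,\epsilon_n)$ is at most $\exp\{Cn\EE g^2(\epsilon_0)\}-1$.

For (i), choose $M$ with $M^{-1/2}<\liminf\Delta_n$ and put $g=\frac12{\bf 1}\{\tau\le M/n\}$. As $\omega\le M^{-1/2}+2g$, (\ref{drop}) gives $\limsup p'/p<1$. The divergence is bounded, so $\PP'$ is contiguous to $\PP$. If $\check p/p\to1$ under $\PP$, the same therefore holds under $\PP'$, and $\check p/p'$ cannot tend to one.

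For (ii), put $g=\omega/\ell$. As $\tau(\epsilon_0)$ is uniform on $(0,1/2)$, we have $\EE\omega(\epsilon_0)\le Cn^{-1/2}$ and $\EE\omega^2(\epsilon_0)\le C\ell/n$. Hence the laws of the data merge in total variation, while (\ref{drop}) gives $p'/p\le1-\Delta_n/(2\ell)$. No number is within relative distance $\Delta_n/(5\ell)$ of both $p$ and $p'$. \hfill$\Box$

\medskip
{\bf Remark 1.} The densities $f_n$ satisfy Assumption 3 with the same $\alpha$ and a common constant, and the proof of Theorem 1A uses $f$ only through these constants. The criterion $\Delta_n\to0$ for consistency involves no logarithmic loss. For $b=O(n^{-1/2})$, the rates in Theorems 1A and 1B(ii) differ by at most a factor of order $(\log n)^3$.

\section{Range of Extrapolation}

We now evaluate $\Delta_n$ and treat a fixed number of convolutions.

\medskip
{\bf Assumption 4.} {\it $\alpha>1$, and $-\log\tau(e)\sim|e/\sigma|^\alpha$ as $|e|\to\infty$ for some $\sigma>0$. For some $\rho\in(0,1)$, $|m(y)|\le(\rho+o(1))|y|$ as $|y|\to\infty$. Either $m(y)\sim\rho y$ as $y\to+\infty$, or $m(y)\sim-\rho y$ as $|y|\to\infty$.}

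\medskip
The condition on $m$ covers $\theta y$ with $0<|\theta|<1$, and the model $\theta|y|$, $0<\theta<1$, simulated by Kim and Kim (2016). By rescaling we take $\sigma=1$. Put
\[
\beta=\frac{\alpha}{\alpha-1},\qquad r=\rho^\beta,\qquad S=\frac1{1-r}.
\]
For $0<w<1$ and $\kappa>0$, call a pair $s,s'\ge0$ {\it feasible} if $w^{1/\beta}s^{1/\alpha}+(1-w)^{1/\beta}s'^{1/\alpha}\ge\kappa^{1/\alpha}$. Define
\begin{equation}\label{gamma}
\Gamma_w(\kappa)=\min_{(s,s')\ {\rm feasible}}\Big\{s+s'+\frac{(1-s)_+}{2}\Big\}-\kappa.
\end{equation}
By H\"older's inequality, feasible pairs satisfy $s+s'\ge\kappa$, with equality only at $(w\kappa,(1-w)\kappa)$. It follows that
\begin{equation}\label{gprop}
\Gamma_w(\kappa)>0\iff w\kappa<1,\qquad\frac{1-\kappa}2<\Gamma_w(\kappa)\le\frac{(1-w\kappa)_+}2.
\end{equation}
Moreover, $\Gamma_w$ is non-increasing in $w$. Indeed, let $(s,s')$ be feasible for $w$, let $\tilde w>w$, and move the fraction $(\tilde w-w)/(1-w)$ of $s'$ to $s$. By H\"older's inequality the new pair is feasible for $\tilde w$, and the objective has not increased.

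Say that a random variable $U$ has {\it weight} $v$ if $\limsup_{t\to\infty}t^{-\alpha}\log\PP(|U|>t)\le-v^{1-\alpha}$. Then $aU$ has weight $|a|^\beta v$. Weights add under independent summation. To see this, split the range of one summand along a finite grid and use
\begin{equation}\label{add}
\min_{0\le a\le1}\{a^\alpha v^{1-\alpha}+(1-a)^\alpha v'^{1-\alpha}\}=(v+v')^{1-\alpha}.
\end{equation}
For small $\delta>0$, put $\rho_\delta=\rho+\delta$ and $u(e)=(1+\delta)\{-\log\tau(e)\}^{1/\alpha}$. Then $u(\epsilon_0)$ has weight $(1+\delta)^\beta$, and Assumption 4 gives
\begin{equation}\label{major}
|X_k|\le C+\rho_\delta^k|X_0|+\sum_{j=0}^{k-1}\rho_\delta^j\,u(\epsilon_{k-j}),\qquad
|X_0|\le C+\sum_{j\ge0}\rho_\delta^j\,u(\epsilon_{-j}).
\end{equation}
For linear processes, the tail constant in the next lemma is due to Rootz\'en (1986).

\medskip
{\bf Lemma 4.} The series in (\ref{major}) has weight $(1+\delta)^\beta/(1-\rho_\delta^\beta)$, and $X_0$ has weight $S$. As $t\to\infty$,
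\[
-\log\PP(X_0>t)\sim S^{1-\alpha}t^\alpha,\qquad-\log\PP(m(X_0)>t)\sim(rS)^{1-\alpha}t^\alpha.
\]

proof) By Jensen's inequality the series has a finite least weight $v$. Separating its first term gives $v\le(1+\delta)^\beta+\rho_\delta^\beta v$. Letting $\delta\to0$ shows that $X_0$ has weight $S$, and hence that $m(X_0)$ has weight $rS$.

For the lower bounds, define $S_\pm\in[1,S]$ by $\liminf t^{-\alpha}\log\PP(\pm X_0>t)=-S_\pm^{1-\alpha}$. We use (\ref{add}) and
\[
\PP(\pm X_1>t)\ge\PP(\pm m(X_0)>at)\,\PP(\pm\epsilon_1>(1-a)t).
\]
In the first case of Assumption 4 this gives $S_+\ge1+rS_+$, so $S_+=S$. In the second it gives $S_\pm\ge1+rS_\mp$, so $S_+=S_-=S$. In both cases the lower bound for $m(X_0)$ follows. \hfill$\Box$

\medskip
From now on $p=n^{-\kappa+o(1)}$ with $\kappa>0$, and $A>\kappa+1$. By Lemma 4, $x\sim(\kappa\ell)^{1/\alpha}S^{1/\beta}$. Put $H(q)=\min\{q,(q/n)^{1/2}\}$.

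\medskip
{\bf Lemma 5.} Fix $w\in(0,1)$, $\eta>0$ and $0<s_0<w\kappa$. Let $U,V\ge0$ be independent with weights $wS+\delta'$ and $(1-w)S+\delta'$. If $\delta'>0$ is small enough, then for every constant $C_1\ge0$ and large $n$,
\begin{align}
\sup_{a\ge0}H\big(\PP(U\ge a)\big)\,\PP(V\ge x-a-C_1)&\le p\,n^{-\Gamma_w(\kappa)+\eta},\label{splitA}\\
\PP\big(U+V\ge x-C_1,\ U\le(s_0\ell)^{1/\alpha}(wS)^{1/\beta}\big)&\le p\,n^{-c}.\label{splitB}
\end{align}

proof) Define $s,s'$ by $a=(s\ell)^{1/\alpha}(wS+2\delta')^{1/\beta}$ and $(x-a-C_1)_+=(s'\ell)^{1/\alpha}((1-w)S+2\delta')^{1/\beta}$. Uniformly in $a$, the two probabilities in (\ref{splitA}) are at most $Cn^{-s}$ and $Cn^{-s'}$. Also $H(n^{-s})=n^{-s-(1-s)_+/2}$. Pairs with $s+s'>\kappa+1$ are negligible. The remaining pairs are feasible up to an error that vanishes uniformly as $n\to\infty$ and $\delta'\to0$. Compactness now gives (\ref{splitA}).

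For (\ref{splitB}), cover the range of $U$ by $O(\ell)$ unit intervals. Each contributes at most $Cn^{-s-s'}$ with $s\le s_0$. The minimum of $s+s'$ over feasible pairs with $s\le s_0$ exceeds $\kappa$, so the same argument applies. \hfill$\Box$

\medskip
{\bf Theorem 2.} Let Assumptions 1--4 hold and $p=n^{-\kappa+o(1)}$ with $\kappa>0$. Either let $k\ge1$ be fixed and $w=\max(r^k,1-r)$, or let $k\ge J$ and $w=1-r$.

(i) $\Delta_n=n^{-\Gamma_{1-r}(\kappa)+o(1)}$, and $\Delta_n\to1$ if $\kappa>1/(1-r)$.

(ii) If $\kappa<1/w$, then $\Gamma_w(\kappa)>0$ and, for every $\eta>0$,
\[
\hat p_k(x)/p-1=O_\PP\big(n^{-\Gamma_w(\kappa)+\eta}+b\ell\big).
\]

(iii) If $\kappa>1/w$, then $\hat p_k(x)/p\to0$ in probability.

\medskip
proof) (i) Put $U=u(\epsilon_0)$ and $V=\sum_{j\ge1}\rho_\delta^ju(\epsilon_{-j})$. For small $\delta$, Lemma 5 applies to this pair with $1-r$ in the role of $w$. The function $\omega$ is a non-decreasing function of $u$. Suppose that $u(\epsilon_{-j})$ is the largest of $u(\epsilon_0),\dots,u(\epsilon_{1-J})$. Exchanging $\epsilon_{-j}$ and $\epsilon_0$ preserves the joint law and does not decrease the series in (\ref{major}). Summing over $j$ gives
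\[
p\Delta_n\le J\,\EE[\omega(\epsilon_0);\ U+V\ge x-C].
\]
Direct integration shows that $\EE[\omega(\epsilon_0);U\ge a]\le3H(\PP(U\ge a))$. Up to probability $n^{-A-1}$, the range of $U$ is covered by $O(\ell)$ unit intervals. So (\ref{splitA}) gives the upper bound on $\Delta_n$.

For the lower bound, let $a=(s\ell)^{1/\alpha}$ with $s>0$. Then
\[
p\Delta_n\ge\omega(a)\,\PP(\epsilon_0>a)\,\PP(m(X_{-1})>x-a).
\]
By Lemma 4, the right side is at least $n^{-s-s'-(1-s)_+/2+o(1)}$ whenever $(s,s')$ is feasible for $1-r$. Optimizing over these pairs gives the exponent. If $(1-r)\kappa>1$, then (\ref{splitB}) with $1<s_0<(1-r)\kappa$ yields, for every fixed $C$,
\begin{equation}\label{inside}
\PP\big(X_0>x-C,\ \tau(\epsilon_0)\ge1/(2n)\big)=o(p).
\end{equation}
Hence $\Delta_n\to1$.

(ii) By Lemma 3, part (i) and the monotonicity of $\Gamma_w$, it suffices to prove, for fixed $k$, that
\begin{equation}\label{start}
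\EE|\tilde p-p|\le p\,n^{-\Gamma_{r^k}(\kappa)+o(1)}.
\end{equation}
Write $W_k=\sum_{a=0}^\infty g_a$ with $g_a(y)=W_k(y)(1-||y|-a|)_+$. Since $f$ is bounded, the functions $g_a$ are uniformly bounded and uniformly Lipschitz. The contraction property therefore gives
\[
|{\rm Cov}(g_a(X_0),g_a(X_j))|\le\min\{\EE g_a^2(X_0),\ CL^j\}.
\]
Thus the sample mean of $g_a(X_i)$ has variance at most $C\ell\,\EE g_a^2(X_0)/n+n^{-2A-2}$. Its mean absolute deviation is also at most $2\EE g_a(X_0)$. Together, these bound the mean absolute deviation by
\[
C\ell^{1/2}\,H\big(\PP(|X_0|\ge a-1)\big)\sup_yg_a(y)+n^{-A-1}.
\]
Now take $U=\rho_\delta^k|X_0|$ and $V=\sum_{j<k}\rho_\delta^ju(\epsilon_{k-j})$. Lemma 5 applies to this pair with $r^k$ in the role of $w$. By (\ref{major}), $\sup_yg_a(y)\le\PP(V\ge x-C-\rho_\delta^k(a+1))$. We use (\ref{splitA}) for $a\le B\ell^{1/\alpha}+1$ and (\ref{range}) for the sum of the other terms. This proves (\ref{start}).

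(iii) In the notation of the proof of Lemma 3, (\ref{couple}) and (\ref{change}) give
\[
\hat p_k(x)\le CQ\big(Z>x-C,\ \tau(e_h)\ge1/(2n)\big)+Cp/n
\]
on an event of probability arbitrarily close to one. If $(1-r)\kappa>1$, the right side has mean $o(p)$ by (\ref{inside}). Otherwise $k$ is fixed and $r^k\kappa>1$. Choose $1<s_1<s_0<r^k\kappa$. By Lemma 4, with probability tending to one all observations satisfy $|X_i|\le(s_1\ell)^{1/\alpha}S^{1/\beta}$. We may then add this bound on $Y_0$ to the event above. The mean is again $o(p)$, by (\ref{splitB}) for the pair $(U,V)$ in part (ii). \hfill$\Box$

\medskip
{\bf Remark 2.} By Theorem 1B, part (i) and (\ref{gprop}), neither the limit $1/(1-r)$ nor the exponent $\Gamma_{1-r}(\kappa)$ can be improved uniformly over the densities in that theorem. With $b=O(n^{-1/2})$, every fixed $k$ with $r^k\le1-r$ attains both. In particular, $\hat F_c$ has the optimal range if and only if $r\le1/2$. The gain is not confined to points beyond the data. For $\kappa<1$, (\ref{gprop}) shows that every $\Gamma_w(\kappa)$ exceeds the exponent $(1-\kappa)/2$ of the binomial rate $(np)^{-1/2}$.

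\section{Maxima and a Specification Statistic}

Put $M_N=\max_{1\le i\le N}X_i$. After a burn-in of $k\ge J$ steps, put $M_N^*=\max_{1\le i\le N}X_{k+i}^*$.

\medskip
{\bf Theorem 3.} Let Assumptions 1--4 hold and $N=n^{\kappa+o(1)}$ with $\kappa>0$. Then, in probability,
\[
\sup_y\big|\PP^*(M_N^*\le y)-\PP(M_N\le y)\big|\longrightarrow
\begin{cases}0,&\kappa<1/(1-r),\\ 1,&\kappa>1/(1-r).\end{cases}
\]
In particular, the limit is zero for $N=n$. Moreover,
\begin{equation}\label{pivot}
n\{1-\hat F_c(M_n)\}\ \Rightarrow\ {\rm Exp}(1).
\end{equation}

proof) We use the following case of Theorem 1 in Arratia, Goldstein and Gordon (1989). Let $E_i$ be a stationary sequence of events of probability $q$, each independent of the family $\{E_j:|j-i|\ge J\}$. Then
\begin{equation}\label{agg}
\big|\PP(\mbox{none of }E_1,\dots,E_N\mbox{ occurs})-e^{-Nq}\big|\le2NJ\Big\{q^2+\max_{0<j<J}\PP(E_0\cap E_j)\Big\}.
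\end{equation}
Fix $t>0$ and define $x=x_n(t)$ by $Np(x)=t$. Let $\delta_n=n^{-c_1}$ with $0<c_1<\min(c_0,1/2)$. By Lemma 1, $p(x\pm2\delta_n)\sim p(x)$.

Put $Z_i=\Phi_J(0;\epsilon_{i-J+1},\dots,\epsilon_i)$. By (\ref{range}), $|X_i-Z_i|\le\delta_n$ outside probability $n^{-A-2}$. So the events $E_i=\{Z_i>x\pm\delta_n\}$ satisfy $Nq\to t$, for either sign. Suppose that $X_0$ and $X_j$ both exceed $x-2\delta_n$. For small $\eta>0$, either $X_0>(1+\eta)x$ or one of $|\epsilon_1|,\dots,|\epsilon_j|$ exceeds $\eta x$. Otherwise we would have
\[
|X_j|\le L(1+\eta)x+(\eta x+C)/(1-L)<x-2\delta_n.
\]
Hence, by Lemma 4,
\begin{equation}\label{pair}
\PP(E_0\cap E_j)\le p((1+\eta)x)+Jp(x-2\delta_n)\PP(|\epsilon_0|>\eta x)+n^{-A-1}\le n^{-\kappa-c}.
\end{equation}
Now (\ref{agg}) gives $\PP(M_N\le x_n(t))\to e^{-t}$.

Define $Z_i^*$ in the same way from the draws $\epsilon_{I_j}$. On the event used in Lemma 3, (\ref{step}) gives $|X_i^*-Z_i^*|\le\delta_n$ for all $i\ge J$. Let $\kappa<1/(1-r)$, and decrease $\eta$ so that $(1+\eta)^\alpha\kappa<1/(1-r)$. By Theorem 2(ii), $\hat p_k$ is ratio-consistent at $x\pm2\delta_n$ and at $(1+\eta)x$. By Markov's inequality, $\PP^*(|\epsilon_{I_1}|>\eta x)=O_\PP(n^{-c})$. So the argument above applies under $\PP^*$, with $O_\PP(n^{-\kappa-c})$ in (\ref{pair}). It gives $\PP^*(M_N^*\le x_n(t))\to e^{-t}$ in probability. By monotonicity, convergence for each $t$ implies uniform convergence.

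If $\kappa>1/(1-r)$, then Theorem 2(iii) gives
\[
\PP^*(M_N^*>x)\le N\,\PP^*(Z_k^*>x-\delta_n)\le N\hat p_k(x-2\delta_n)\to0
\]
in probability. Since $t$ can be arbitrarily large, the supremum tends to one.

Finally take $N=n$. As $\max(r,1-r)<1$, Theorem 2(ii) gives $n\hat p_1(x_n(t))\to t$ in probability. For $0<t'<t<t''$, with probability tending to one, $M_n\le x_n(t'')$ implies $n\hat p_1(M_n)>t$, which in turn implies $M_n\le x_n(t')$. This proves (\ref{pivot}). \hfill$\Box$

\medskip
{\bf Remark 3.} The statistic (\ref{pivot}) compares the fitted model with the data at their maximum, and its null limit needs no resampling. We make no claim about its power. All our results require the form of $m_\theta$ and the constant innovation variance to be correct beyond the observed range.

\section{The Gaussian Case}

For normal innovations, $\alpha=2$ and $r=\rho^2$. By the Cauchy--Schwarz inequality, the minimum of $s/2+s'$ over feasible pairs is $\kappa/(1+w)$, attained at $s=4w\kappa/(1+w)^2$. If this value of $s$ exceeds one and $w\kappa\le1$, the minimum in (\ref{gamma}) is attained at $s=1$. Therefore
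\[
\Gamma_w(\kappa)=\begin{cases}\dfrac12-\dfrac{w\kappa}{1+w},&0<\kappa\le\dfrac{(1+w)^2}{4w},\\[3mm]
\dfrac{(1-\sqrt{w\kappa})^2}{1-w},&\dfrac{(1+w)^2}{4w}\le\kappa\le\dfrac1w.\end{cases}
\]
The two transition points parallel those of Ben Arous, Bogachev and Molchanov (2005) for sums of random exponentials. Table \ref{tab} evaluates the formulas; its entries are asymptotic exponents, not simulation results.

\begin{table}[h]
\begin{center}
\begin{tabular}{lccccc}
\hline
$\rho$&0.3&0.5&0.7&0.9&0.95\\
\hline
Limit on $\kappa$ for $\hat F_c$&1.10&1.33&1.96&1.23&1.11\\
Optimal limit on $\kappa$&1.10&1.33&1.96&5.26&10.26\\
Least $k$ attaining it&1&1&1&8&23\\
Optimal error exponent at $p=1/n$&0.024&0.071&0.162&0.340&0.411\\
\hline
\end{tabular}
\end{center}
\caption{Estimation of $p=n^{-\kappa}$ when the innovations are Gaussian.}\label{tab}
\end{table}

Theorems 1A and 1B also resolve the critical case $\kappa=1/(1-r)$ for the linear model. Let $m(y)=\theta y$ with $0<|\theta|<1$, let $\epsilon_i\sim N(0,1)$, and let $x\to\infty$ with $p\ge n^{-A}$. Given $X_0$, the innovation $\epsilon_{-j}$ is normal with mean $(1-\theta^2)\theta^jX_0$ and variance in $[\theta^2,1]$. Given $X_0>x$, the overshoot $X_0-x$ tends to zero in probability. For fixed $M$, the normal $(1-M/n)$-quantile is $\sqrt{2\log n}+o(1)$. A union bound over $1\le j<J$ shows that the last innovation alone decides whether (\ref{index}) vanishes. Thus
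\[
\Delta_n\to0\iff\sqrt{2\log n}-(1-\theta^2)x\to+\infty.
\]
The boundary of consistent estimation therefore lies at $x=\sqrt{2\log n}/(1-\theta^2)$. Asymptotically, this is $(1-\theta^2)^{-1/2}$ times the largest observation.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Angus, J. E. (1993). Asymptotic theory for bootstrapping the extremes. {\it Comm. Statist. Theory Methods} 22.
\item Arratia, R., Goldstein, L. and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen--Stein method. {\it Ann. Probab.} 17.
\item Ben Arous, G., Bogachev, L. V. and Molchanov, S. A. (2005). Limit theorems for sums of random exponentials. {\it Probab. Theory Related Fields} 132.
\item Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. {\it Ann. Statist.} 9.
\item de Valk, C. (2016). Approximation and estimation of very small probabilities of multivariate extreme events. {\it Extremes} 19.
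\item Drees, H. (2008). Some aspects of extreme value statistics under serial dependence. {\it Extremes} 11. arXiv:0710.5879.
\item Franke, J., Kreiss, J.-P. and Mammen, E. (2002). Bootstrap of kernel smoothing in nonlinear time series. {\it Bernoulli} 8.
\item Frees, E. W. (1994). Estimating densities of functions of observations. {\it J. Amer. Statist. Assoc.} 89.
\item Huang, Z., Lam, H. and Liu, Z. (2024). Propagation of input tail uncertainty in rare-event estimation: a light versus heavy tail dichotomy. Preprint.
\item Kim, K. H. and Kim, J. (2016). Specification test based on convolution-type distribution function estimates for non-linear auto-regressive processes. arXiv:1603.00800.
\item Kim, K. H., Koul, H. L. and Kim, J. (2023). A specification test based on convolution-type distribution function estimates for non-linear autoregressive processes. In {\it Essays in Honor of Joon Y. Park: Econometric Theory}. Emerald.
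\item Kim, K. H., Zhang, T. and Wu, W. B. (2015). Parametric specification test for nonlinear autoregressive models. {\it Econometric Theory} 31.
\item Resnick, S. and St\u{a}ric\u{a}, C. (1997). Asymptotic behavior of Hill's estimator for autoregressive data. {\it Stochastic Models} 13.
\item Rootz\'en, H. (1986). Extreme value theory for moving average processes. {\it Ann. Probab.} 14.
\item Schick, A. and Wefelmeyer, W. (2004). Estimating invariant laws of linear processes by U-statistics. {\it Ann. Statist.} 32.
\item Schick, A. and Wefelmeyer, W. (2013). Uniform convergence of convolution estimators for the response density in nonparametric regression. {\it Bernoulli} 19. arXiv:1312.4663.
\end{list}

\end{document}
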